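# The Cost of Doubly Robust Off-Policy Evaluation for Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In *off-policy evaluation* (OPE) of a fixed policy, a doubly robust estimator combines a model of the behavior probability with a model of the reward, at almost no computational cost. This paper asks what the same protection costs when the target is a *bandit algorithm* that learns for $H$ rounds and is available as a black box. Let the two models have relative errors $\alpha$ and $\beta$, and let $\kappa$ be the overlap constant. With $T$ logged samples, we show that the minimax error is of order $\sqrt H(T^{-1/2}+\alpha\beta)$, so double robustness survives statistically. However, once both errors are much larger than $\sqrt{(\log H)/H}$, the number of calls to the algorithm that consistent evaluation requires is
$$\exp\left\{(1+o(1))\,\frac H2\left(\frac1{\alpha^2}+\frac1{(1-\kappa)^2\beta^2}\right)^{-1}\right\}.$$
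The lower bound holds for adaptive calls and for logs of any length. A new estimator attains it, including the constant in the exponent. Thus, the product of the two errors determines the accuracy, and a harmonic mean of their squares determines the cost.

## 1 Introduction

Bandit algorithms are often compared on logged data before one of them is deployed. Kato et al. (2020) stressed that two tasks must be kept apart here. One is to evaluate a fixed *evaluation probability*. The other, *true bandit policy evaluation*, is to evaluate an *evaluation policy*, a system that produces probabilities from its own trajectory. They regarded the second task as intractable because that trajectory is missing from the log.

For the first task, the doubly robust (DR) estimator has error of order $T^{-1/2}+\alpha\beta$ (Robins et al., 1994; Dudík et al., 2011). This is optimal without further structure (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025).

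For the second task, methods that generate trajectories depend on one model being right. Replay (Li et al., 2011) needs the true behavior probability. The DR-ns method (Dudík et al., 2012) uses DR reward scores, but still builds its histories from correctly logged probabilities. Praharaj et al. (2026) fit a simulator for bandits without covariates, and treat the number of simulations as unlimited. Sequential DR estimators (Jiang and Li, 2016) avoid simulation, but their variance can be exponential in $H$.

This leaves a natural question: *can a bandit algorithm be evaluated when both models are slightly wrong, and how many times must it be run?* To our knowledge, this has not been studied. Budgets on black-box calls were considered by Luo and Barber (2024) for a different problem, testing algorithmic stability.

We contribute (i) the minimax error; (ii) the exact exponent of the number of calls; (iii) an exponential separation between the case where one model is exact everywhere and the case where the exact model varies from point to point. Sections 2 and 3 give the setting and the basic simulators. Section 4 states the results, and Section 5 constructs the estimator. The proofs are in the appendices.

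## 2 Problem Setting

### 2.1 Data-Generating Process

There are $K\ge2$ actions, covariates in $[0,1]$, and rewards in $[0,1]$. The upper bounds do not depend on the choice of covariate space. The log consists of i.i.d. records
$$(X_t,A_t,Y_t)\sim p(dx)\,\pi^{\mathrm b}(a\mid x)\,q(dy\mid a,x),\qquad t=1,\dots,T,$$
where $p$, $\pi^{\mathrm b}$ and $q$ are unknown. We are given a model $\hat\pi$ of $\pi^{\mathrm b}$ and a model $\hat q$ of $q$ from which we can sample. Both are independent of the log. Their relative errors are
$$u(x,a)=\frac{\pi^{\mathrm b}(a\mid x)}{\hat\pi(a\mid x)}-1,\qquad v(x,a,y)=\frac{dq}{d\hat q}(y\mid a,x)-1 .$$
Note that $\int v\,\hat q(dy\mid a,x)=0$.

**Assumption 1.** For a known $\kappa\in(0,1/K]$, we have $\hat\pi(a\mid x)\ge\kappa$ everywhere.

**Assumption 2.** For known $\alpha,\beta\in(0,1/8]$, we have $|u|\le\alpha$ and $|v|\le\beta$ everywhere.

### 2.2 Value and Cost of an Evaluation Policy

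An evaluation policy $\lambda$ maps a covariate $x$ and a history $h$ of covariates, actions and rewards to a probability $\lambda(\cdot\mid x,h)$. Its value $R_H(\lambda)$ is its expected average reward over $H$ rounds in the environment $(p,q)$, starting from the empty history.

An estimator accesses $\lambda$ only through *calls*. A call submits any pair $(x,h)$ and returns $\lambda(\cdot\mid x,h)$. Calls may be randomized and adaptive, and they may reuse, alter or invent records. Define
$$\mathfrak M(T,N)=\sup_{\hat\pi,\hat q}\ \inf_{\widehat R}\ \sup_{p,\pi^{\mathrm b},q,\lambda}\mathbb E\big|\widehat R-R_H(\lambda)\big|.$$
The suprema are subject to Assumptions 1 and 2, and $\widehat R$ makes at most $N$ calls. The cost of accuracy $\eta$ is $N^*(\eta)=\min\{N:\mathfrak M(T,N)\le\eta\}$.

**Notations:** Let $z_+=\max(z,0)$, $\tilde\beta=(1-\kappa)\beta$, and $\varepsilon=\alpha+\beta+\alpha\beta<1/3$. Define $d>0$ by
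$$\frac1{d^2}=\frac1{\alpha^2}+\frac1{\tilde\beta^2}.$$
Then $d$ is within an absolute constant factor of $\min(\alpha,\beta)$.

## 3 Preliminaries of True Bandit Policy Evaluation

An *offer* is either a triple $(x,a,y)$ or the empty symbol $\varnothing$. A random offer has *intensity* $g$ if its law on triples is $g(x,a,y)\,p(dx)\,\hat q(dy\mid a,x)$.

To *replay* a sequence of offers, start with an empty history $h$ and read the offers in order. While $h$ has fewer than $H$ rounds, append an offered triple $(x,a,y)$ with probability $\lambda(a\mid x,h)$. The *payoff* $G$ is the average reward in $h$ if it reaches $H$ rounds, and $0$ otherwise. The following lemma is the argument of Li et al. (2011).

**Lemma 1.** Suppose that $n$ i.i.d. offers have intensity $c\,e$, where $c$ is a constant and $\int e\,\hat q(dy\mid a,x)=1$ for all $(x,a)$. Then $\mathbb E[G]$ is $\mathbb P(\mathrm{Bin}(n,c)\ge H)$ times the value of $\lambda$ in the environment $(p,e\hat q)$.

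We use four *channels* that turn a record $(X,A,Y)$ into an offer. Channel $j$ has intensity $\kappa e_j$.

| $j$ | Channel | $e_j$ |
|---|---|---|
| 1 | *Rejection.* Output $(X,A,Y)$ with probability $\kappa/\hat\pi(A\mid X)$, and otherwise $\varnothing$. | $(1+u)(1+v)$ |
| 2 | *Rejection with a model reward.* As channel 1, but redraw the reward from $\hat q$. | $1+u$ |
| 3 | *Direct simulation.* Choose each action $a$ with probability $\kappa$, and $\varnothing$ with probability $1-K\kappa$. Output $X$, $a$ and a reward from $\hat q$. | $1$ |
| 4 | *Imputation.* As channel 3, but if $a=A$, use $Y$ as the reward with probability $\kappa/\hat\pi(A\mid X)$. | $1+\kappa(1+u)v$ |

The DR combination of the channels is
$$e_*=e_1-e_2+e_3=1+v+uv .$$
It differs from the true reward density $1+v$ only by $uv$. The difficulty is the minus sign, because a learning algorithm cannot be shown a record with negative weight.

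## 4 Categorization based on Model Errors

We distinguish three situations: (a) one model is exact everywhere; (b) both models are approximate; (c) at each $(x,a)$, at least one model is exact. For a fixed evaluation probability, one pass of the DR estimator handles all three.

**(a) One exact model:** Suppose that $u\equiv0$ or $v\equiv0$, and that we do not know which. On a block of $T_0=\lceil H/\kappa\rceil$ records, let $G_j$ be the payoff of replaying channel $j$, and form
$$\frac{G_1-G_2+G_3}{\mathbb P(\mathrm{Bin}(T_0,\kappa)\ge H)} .$$
If $u\equiv0$, then $e_2=e_3$ and $e_1=1+v$. If $v\equiv0$, then $e_1=e_2$ and $e_3=1+v$. Either way, Lemma 1 shows that the statistic is unbiased. Its denominator is at least $1/2$ (Appendix A). Averaging over blocks gives a standard deviation of at most $3\lfloor T/T_0\rfloor^{-1/2}$ with at most $3T$ calls.

**(b) Two approximate models:** With unlimited calls, the rate is $\sqrt H$ times the rate for a fixed probability.

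**Theorem 1 (Minimax error).** There is an absolute constant $c>0$ such that
$$c\min\Big\{1,\ \sqrt H\big(T^{-1/2}+\alpha\beta\big)\Big\}\le\mathfrak M(T,\infty)\le6\sqrt{\frac H{\kappa T}}+\sqrt H\alpha\beta .$$

Our main result determines the cost.

**Theorem 2 (Number of calls).** Fix $K$ and $\kappa$, and let $\alpha,\beta,\eta,T$ depend on $H\to\infty$. Suppose that

(i) $\alpha,\beta,\eta\to0$ and $\eta\ge\max\{1/H,\ 3\sqrt H\alpha\beta\}$;

(ii) either $T\ge H^{3/2}/\eta^2$, or $\alpha\asymp\beta$ and $T\eta^2/H\to\infty$.

Then
$$\sqrt{\log N^*(\eta)}=(1+o(1))\sqrt{Hd^2/2}+O\big(\sqrt{\log H}\big).$$
In particular, $\log N^*(\eta)=(1+o(1))Hd^2/2$ whenever $Hd^2/\log H\to\infty$. Moreover, $N^*(\eta)$ is bounded by a polynomial in $H$ if and only if $\min(\alpha,\beta)=O\big(\sqrt{(\log H)/H}\big)$.

Theorems 1 and 2 are proved in Appendix D. As an example, take $K=2$, $\kappa=1/2$ and $\alpha=\beta=H^{-1/3}$. A log of length $H^{4/3}$ suffices for error $H^{-1/7}$, and the cost is $\exp\{(1/10+o(1))H^{1/3}\}$ calls.

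The lower bound in Theorem 2 comes from the following finite-sample statement, in which $T$ is arbitrary.

**Theorem 3 (Lower bound).** Let $1\le L<H$ be an integer. If $N\le\frac12\exp\{(\sqrt Ld-2)_+^2/2\}$, then
$$\mathfrak M(T,N)\ge\frac{1-L/H}{12}\qquad\text{for every }T.$$
If the environments are restricted to satisfy $uv\equiv0$, the same holds with $d/2$ in place of $d$.

Appendix C gives the proof.

**Remark 1 (Meaning of $d$).** Rejection supplies true rewards, but distorts the covariates by $u$. Imputation supplies true covariates, but misses about a fraction $1-\kappa$ of $v$. These distortions are orthogonal. Mixing the two channels in proportions $r$ and $1-r$ leaves a squared distortion of about $r^2\alpha^2+(1-r)^2\tilde\beta^2$, whose minimum is $d^2$. Thus, $d^2/2$ is approximately the worst-case Kullback–Leibler (KL) divergence per round between deployment and the best such mixture.

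**(c) One exact model at each point:** Here $uv\equiv0$. For example, the probabilities may be logged wrongly for an unknown set of users, on which the reward model is correct. The usual DR estimator of a fixed probability is unbiased in both (a) and (c). For a bandit algorithm, the two cases have very different costs.

**Corollary 1.** Fix $\alpha,\beta,K,\kappa$, and restrict attention to environments with $uv\equiv0$. If $T\ge36H/\kappa$, there is an unbiased estimator with standard deviation at most $6\sqrt{H/(\kappa T)}$. However, for every $T$, a worst-case error below $1/24$ requires at least $\exp\{(1-o(1))Hd^2/16\}$ calls.

This is Theorem 4(i) below with $\gamma=1$, together with Theorem 3 with $L=\lfloor H/2\rfloor$.

## 5 Signed Replay

We first construct an estimator that ignores the cost. We then reduce its number of calls.

### 5.1 Estimator with Unlimited Calls

Fix $\gamma\in(0,1]$. Set $\theta=H/(\kappa T)$, $c_H=\mathbb P(\mathrm{Bin}(T,H/T)\ge H)$, $r=d^2/\alpha^2$, and
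$$m=(1-\gamma)\,(r,0,0,1-r)+\tfrac\gamma3\,(1,1,1,0).$$
For each record $t$, independently draw a channel from $m$, and let $Z_t$ be its output. If $Z_t\neq\varnothing$, define the weight $W_t$ as $1/m_1$, $-1/m_2$, $1/m_3$ or $0$ when the channel is 1, 2, 3 or 4, respectively. If $Z_t=\varnothing$, set $W_t=1$.

For $S\subset\{1,\dots,T\}$, let $f(S)\in[0,1]$ be the expected payoff of replaying $(Z_t)_{t\in S}$, given $Z=(Z_t)_{t\le T}$. For any set function $\varphi$ and any $\omega\in\mathbb R^T$, write
$$F_\varphi(\omega)=\sum_S\varphi(S)\prod_{t\in S}\theta\omega_t\prod_{t\notin S}(1-\theta\omega_t).$$
When all $\theta\omega_t$ lie in $[0,1]$, $F_f(\omega)$ is the expected payoff after keeping each $Z_t$ independently with probability $\theta\omega_t$. The *signed replay estimator* is $F_f(W)/c_H$, which evaluates this polynomial at the signed weights.

### 5.2 Estimator with Few Calls

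Importance sampling with exact weights costs roughly the exponential of the KL divergence (Chatterjee and Diaconis, 2018). Here the exact weights $\mathbb E[W_t\mid Z_t]$ are unknown, and $W_t$ is noisy and can be negative. We therefore estimate $F_f$ at *all* candidate weights at once, without looking at $W$. We then fit a surrogate for $f$, and apply $W$ only to the surrogate.

The parameters are an accuracy $\zeta$, a truncation level $M$ and a number of runs $B$.

1. **Simulation.** Perform $B$ independent runs on the same $Z$. Each run keeps every $Z_t$ independently with probability $\theta$ and replays the kept offers. In a run, let $D_t$ indicate that $Z_t$ is appended. For $Z_t=(x,a,y)$ and the current history $h$, obtain $\pi_t=\lambda(a\mid x,h)$ by a call, whether or not $Z_t$ is kept. Set $\pi_t=0$ if $Z_t=\varnothing$ or $h$ is complete. The likelihood ratio of the run is
$$\Lambda_\omega=\prod_{t=1}^T\omega_t^{D_t}\Big(\frac{1-\theta\omega_t\pi_t}{1-\theta\pi_t}\Big)^{1-D_t}.$$

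2. **Bands.** Let $\Omega$ be the set of points of $[1/2,2]^T$ whose coordinates lie in $\frac12+\frac\zeta T\mathbb Z$. With $\widehat{\mathbb E}$ denoting the average over runs, compute for each $\omega\in\Omega$
$$\underline F(\omega)=\widehat{\mathbb E}\big[\min(\Lambda_\omega,M)\,G\big],\qquad\overline F(\omega)=1-\widehat{\mathbb E}\big[\min(\Lambda_\omega,M)(1-G)\big].$$

3. **Surrogate.** Among set functions $\varphi$ with values in $[0,1]$, let $\hat\varphi$ be the lexicographically first minimizer of
$$\max_{\omega\in\Omega}\ \max\big\{\underline F(\omega)-F_\varphi(\omega),\ F_\varphi(\omega)-\overline F(\omega)\big\}.$$

4. **Output.** Return $F_{\hat\varphi}(W)/c_H$.

Only the first step calls $\lambda$, and it does so at most $BT$ times.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and that $\theta\le\gamma/36$.

(i) The estimator $F_f(W)/c_H$ has standard deviation at most $6\sqrt{\theta/\gamma}$. Its absolute bias is at most $\sqrt H\alpha\beta$, and is zero if $uv\equiv0$.

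(ii) For $\zeta\in(0,1/2]$, set
$$I=\frac{H(1+\varepsilon)\big((1+\alpha)d+2\gamma\varepsilon\big)^2}{2(1-\theta)(1-\varepsilon)^2},\qquad\log M=\Big(\sqrt I+\sqrt{\log(1/\zeta)}\Big)^2,\qquad B=\Big\lceil\frac{6MT}{\zeta^2}\log\frac{2T}\zeta\Big\rceil .$$
Then
$$\mathbb E\big|F_{\hat\varphi}(W)/c_H-R_H(\lambda)\big|\le12\sqrt{\theta/\gamma}+\sqrt H\alpha\beta+10\zeta .$$

Appendix B gives the proof.

**Remark 2 (Scope).** We count calls to the policy, not running time. The surrogate step is a linear program of exponential size, so Theorem 4(ii) shows that the exponent is attainable but does not give a practical method. The lower bound concerns the worst black-box policy, which uses features of the covariates that the two models miss. A particular algorithm may be much cheaper to evaluate.

## 6 Conclusion

True bandit policy evaluation admits a doubly robust estimator whose error is $\sqrt H$ times the familiar rate. If one model is exact everywhere, three replays per block suffice. If both are only approximate, the logarithm of the number of calls is asymptotically $Hd^2/2$ once this quantity dominates $\log H$, and a longer log does not reduce it. Whether the same exponent can be attained in total running time remains open.

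## A Preliminaries

### A.1 Mathematical Tools

The first three facts are standard; see Boucheron et al. (2013).

- **Hoeffding's inequality.** A sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $z\ge0$ with probability at most $\exp(-2z^2/\sum_il_i^2)$.
- **Bernstein's inequality.** Consider $B$ i.i.d. variables in $[0,M]$ with mean at most $1$, and hence variance at most $M$. For $\zeta\le1$, their average deviates from the mean by more than $\zeta$ with probability at most $2\exp\{-B\zeta^2/(3M)\}$.
- **Divergences.** $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, where TV is the total variation distance.
- **Binomial median.** An integer mean of a binomial law is a median (Kaas and Buhrman, 1980). Hence $\mathbb P(\mathrm{Bin}(n,c)\ge H)\ge1/2$ whenever $nc\ge H$. In particular, $c_H\ge1/2$.
- **Two-point bound.** Couple the executions of an estimator on two, possibly random, instances. Suppose that with probability at least $\delta$ the outputs agree while the targets differ by at least $\Delta$. By the triangle inequality, the worst-case mean absolute error is at least $\delta\Delta/2$.

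### A.2 Proof of Lemma 1

Given the past and an incomplete history $h$, the next step appends $(dx,a,dy)$ with probability $c\,p(dx)\lambda(a\mid x,h)\,e(x,a,y)\hat q(dy\mid a,x)$. The total mass is $c$ for every $h$. Replay is therefore equivalent to tossing $n$ independent coins of bias $c$ and playing one round in $(p,e\hat q)$ at each of the first $H$ heads. The coins are independent of the rounds, which proves the claim. ∎

### A.3 A Variance Bound for Signed Measures

**Lemma 2.** Let $P_1,\dots,P_T$ be probability measures. Let $\Gamma_1,\dots,\Gamma_T$ be independent random signed measures with total mass one and bounded total variation. Suppose that, for some $\rho\le1$ and every bounded $g$,
$$\mathbb E[\Gamma_tg]=P_tg,\qquad\mathrm{Var}(\Gamma_tg)\le\rho\,\mathrm{Var}_{P_t}(g).$$
Then, for every function $\phi$ with values in $[0,1]$, the variable $(\otimes_t\Gamma_t)\phi$ has mean $(\otimes_tP_t)\phi$ and variance at most $\rho/4$.

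*Proof.* Use the decomposition of Hoeffding (1948): $\phi=\sum_U\phi_U$, where $\phi_U=\prod_{t\in U}(\mathrm{Id}-P_t)\prod_{t\notin U}P_t\,\phi$. Since the masses are one, $(\otimes_t\Gamma_t)\phi=\sum_U\Gamma_U\phi_U$ with $\Gamma_U=\otimes_{t\in U}\Gamma_t$.

For $t\in U$, averaging $\Gamma_U\phi_U$ over $\Gamma_t$ gives zero. Hence the terms with $U\ne\emptyset$ are centered and uncorrelated.

For every $g$ with $P_tg=0$, we have $\mathbb E(\Gamma_tg)^2\le\rho P_tg^2$. Applying this to one coordinate of $U$ at a time gives $\mathbb E(\Gamma_U\phi_U)^2\le\rho^{|U|}\|\phi_U\|_2^2$, where the norm is taken under $\otimes_tP_t$. Summing over $U\ne\emptyset$ bounds the variance by $\rho\,\mathrm{Var}(\phi)\le\rho/4$. ∎

## B Proof of Theorem 4

### Step 1: Moments of the Weights

The offer $Z_t$ has intensity $\kappa\bar e$, where $\bar e=\sum_jm_je_j$. All of $e_1,\dots,e_4,e_*,\bar e$ lie in $[1-\varepsilon,1+\varepsilon]$. Put $b=(1-\varepsilon)/(1+\varepsilon)\ge1/2$.

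Define $w_t=(e_*/\bar e)(Z_t)$, with $w_t=1$ if $Z_t=\varnothing$. Then $w_t\in[b,1/b]\subset[1/2,2]$.

Given $Z_t\ne\varnothing$, the channel is $j$ with probability $m_je_j/\bar e$. For $j\le3$, we have $m_j\ge\gamma/3$ and $e_j\le2e_*$. Therefore
$$\mathbb E[W_t\mid Z_t]=w_t,\qquad\mathbb E[W_t^2\mid Z_t]\le\frac{18}\gamma w_t. \tag{1}$$
Both relations also hold when $Z_t=\varnothing$.

### Step 2: Proof of (i)

Let $\Gamma_t=(1-\theta W_t)\delta_\varnothing+\theta W_t\delta_{Z_t}$. By (1), its mean is the law $P$ of an offer with intensity $\theta\kappa e_*=(H/T)e_*$. Also, $P(\varnothing)\ge1-2\theta\ge1/2$.

To check the hypothesis of Lemma 2, we may subtract a constant from $g$ so that $g(\varnothing)=0$. The Cauchy–Schwarz inequality then gives $\mathrm{Var}_P(g)\ge P(\varnothing)Pg^2$. By (1),
$$\mathrm{Var}(\Gamma_tg)\le\theta^2\,\mathbb E[W_t^2g(Z_t)^2]\le\frac{18\theta}\gamma Pg^2\le\frac{36\theta}\gamma\mathrm{Var}_P(g). \tag{2}$$

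The variable $F_f(W)$ is the integral of the expected replay payoff against $\otimes_t\Gamma_t$. Lemmas 1 and 2 give
$$\mathbb E[F_f(W)]=c_HR_*,\qquad\mathrm{Var}(F_f(W))\le9\theta/\gamma, \tag{3}$$
where $R_*$ is the value of $\lambda$ in $(p,e_*\hat q)$.

If $uv\equiv0$, then $e_*\hat q=q$, so $R_*=R_H(\lambda)$. In general, for each $(x,a)$,
$$\chi^2(e_*\hat q\,\|\,q)=\int\frac{u^2v^2}{1+v}\,d\hat q\le2\alpha^2\beta^2 .$$
By the chain rule, the KL divergence between the two laws of the trajectory is at most $2H\alpha^2\beta^2$. Hence
$$|R_*-R_H(\lambda)|\le\sqrt H\alpha\beta. \tag{4}$$
Since $c_H\ge1/2$, this proves (i).

### Step 3: Tail of the Likelihood Ratio

Given $Z$ and $\omega\in[1/2,2]^T$, let $\mathbb P_\omega$ be the law of $(D_t)_{t\le T}$ when $Z_t$ is kept with probability $\theta\omega_t$. Given the past, $D_t$ is then Bernoulli with mean $\theta\omega_t\pi_t$. The simulated runs have law $\mathbb P_{\mathbf 1}$, and
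$$\Lambda_\omega=\frac{d\mathbb P_\omega}{d\mathbb P_{\mathbf 1}},\qquad F_f(\omega)=\mathbb E_{\mathbf 1}[\Lambda_\omega G].$$
We claim that, averaging over $Z$,
$$\mathbb E\big[\mathbb P_w(\Lambda_w>M)\big]\le\zeta. \tag{5}$$

First, direct subtraction gives
$$e_*-re_1-(1-r)e_4=-ru+(1-r)(1-\kappa)(1+u)v .$$
For fixed $(x,a)$, the two terms on the right are orthogonal in $L^2(\hat q)$. Since $1-r=d^2/\tilde\beta^2$, the squared norm of their sum is at most
$$(1+\alpha)^2\big(r^2\alpha^2+(1-r)^2\tilde\beta^2\big)=(1+\alpha)^2d^2.$$
Also, $|e_*-(e_1+e_2+e_3)/3|\le2\varepsilon$. Thus $\|e_*-\bar e\|_{L^2(\hat q)}\le\bar d:=(1+\alpha)d+2\gamma\varepsilon$ for each $(x,a)$.

Now draw $Z$, and then draw $(D_t)$ from $\mathbb P_w$. Let $\mathcal F_{t-1}$ be generated by $(Z_i,D_i)_{i<t}$. The offer $Z_t$ is independent of $\mathcal F_{t-1}$. If the current history $h$ is incomplete, then
$$\mathbb E\big[\pi_t(w_t-1)^2\mid\mathcal F_{t-1}\big]=\kappa\int\sum_a\lambda(a\mid x,h)\int\frac{(e_*-\bar e)^2}{\bar e}\,d\hat q\,dp\le\frac{\kappa\bar d^2}{1-\varepsilon}. \tag{6}$$
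If $h$ is complete, the left side is zero.

Let $\ell_t$ be the $t$-th factor of $\Lambda_w$. When $D_t=1$, it equals $w_t\ge b$. When $D_t=0$, it is at least $1-\frac\theta{1-\theta}(1/b-1)\ge b$.

For $s\in(0,1]$ and $z\ge b$, Taylor's theorem gives
$$z^{1+s}\le1+(1+s)(z-1)+\frac{s(1+s)}{2b}(z-1)^2 .$$
Under the reference law $D_t\sim\mathrm{Bernoulli}(\theta\pi_t)$, the factor $\ell_t$ has mean $1$ and variance $\theta\pi_t(w_t-1)^2/(1-\theta\pi_t)$. Its conditional $s$-th moment under $\mathbb P_w$ equals its $(1+s)$-th moment under this reference law. Using (6) and $\theta\kappa=H/T$,
$$\mathbb E[\ell_t^s\mid\mathcal F_{t-1}]\le1+\frac{s(1+s)\,\theta\kappa\bar d^2}{2b(1-\theta)(1-\varepsilon)}=1+\frac{s(1+s)I}T .$$
Hence $\mathbb E[\Lambda_w^s]\le\exp\{s(1+s)I\}$. By Markov's inequality, the left side of (5) is at most $\exp\{s(1+s)I-s\log M\}$.

Put $l=\log(1/\zeta)$, so that $\log M=I+2\sqrt{Il}+l$. If $l\le I$, the choice $s=\sqrt{l/I}$ makes the exponent $-l-sl$. If $l>I$, the choice $s=1$ makes it $I-2\sqrt{Il}-l$. Both are at most $-l$, which proves (5).

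### Step 4: Accuracy of the Surrogate

Condition on $Z$. The expectations of $\underline F(\omega)$ and $\overline F(\omega)$ are the endpoints of an interval that contains $F_f(\omega)$. Its length is
$$\Delta(\omega)=\mathbb E_{\mathbf 1}(\Lambda_\omega-M)_+\le\mathbb P_\omega(\Lambda_\omega>M).$$

We have $|\Omega|\le(2T/\zeta)^T$ and $T\ge36$. By Bernstein's inequality, all the $\underline F(\omega)$ and $\overline F(\omega)$ are within $\zeta$ of their expectations, except with probability
$$4|\Omega|\exp\{-B\zeta^2/(3M)\}\le4(2T/\zeta)^{-T}\le\zeta .$$
On this good event, $f$ has objective value at most $\zeta$ in the surrogate step, and so does $\hat\varphi$. Therefore
$$|F_{\hat\varphi}(\omega)-F_f(\omega)|\le2\zeta+\Delta(\omega)\qquad\text{for all }\omega\in\Omega .$$

Choose $\omega\in\Omega$ with $\|\omega-w\|_1\le\zeta$. The laws of the kept subset under $\omega$ and $w$ are within $\theta\zeta$ in total variation, and hence so are $\mathbb P_\omega$ and $\mathbb P_w$. Replacing $\omega$ by $w$ thus changes each of $F_f$ and $F_{\hat\varphi}$ by at most $\theta\zeta$. It changes $\Delta$ by at most $\mathbb E_{\mathbf 1}|\Lambda_\omega-\Lambda_w|\le2\theta\zeta$.

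Off the good event, we use that $F_f(w)$ and $F_{\hat\varphi}(w)$ lie in $[0,1]$. Together with (5), this gives
$$\mathbb E|F_{\hat\varphi}(w)-F_f(w)|\le\zeta+2\zeta+4\theta\zeta+\mathbb E[\Delta(w)]\le5\zeta. \tag{7}$$

### Step 5: Proof of (ii)

The surrogate depends only on $Z$ and on the randomness of the runs. Given these, the $W_t$ are independent and satisfy (1).

Apply Lemma 2 conditionally, on the space $\{0,1\}$, with $\Gamma_t=(1-\theta W_t)\delta_0+\theta W_t\delta_1$ and $P_t=\mathrm{Bernoulli}(\theta w_t)$. The calculation in (2) applies unchanged, so
$$\mathbb E|F_{\hat\varphi}(W)-F_{\hat\varphi}(w)|\le3\sqrt{\theta/\gamma}.$$
By multilinearity, $F_f(w)=\mathbb E[F_f(W)\mid Z]$. Hence (3) gives
$$\mathbb E|F_f(w)-c_HR_*|\le3\sqrt{\theta/\gamma}.$$
Add these two bounds to (7), divide by $c_H\ge1/2$, and use (4). ∎

## C Proof of Theorem 3

### Step 1: Environments

Let $\hat\pi(1\mid x)=\kappa$, and let the other actions share the remaining probability equally. Under $\hat q$, action 1 pays a fair Bernoulli reward and every other action pays $0$. Assumption 1 holds because $\kappa\le1/K$.

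Let $p$ be uniform, and split $[0,1]$ into $n$ equal cells. Give each cell two independent uniform signs $\sigma$ and $\tau$. Write $\sigma(x),\tau(x)$ for the signs of the cell containing $x$, and set
$$\pi^{\mathrm b}(1\mid x)=\kappa\big(1+\alpha\sigma(x)\big),\qquad q(\{1\}\mid1,x)=1-q(\{0\}\mid1,x)=\frac{1+\beta\tau(x)}2 .$$
The other actions again share the remaining probability equally and pay $0$. For them, $|u|=\kappa\alpha/(1-\kappa)\le\alpha$, so Assumption 2 holds.

The models do not depend on $n$. We fix an estimator and let $n\to\infty$.

### Step 2: Policies

Put $c_\sigma=d/\alpha$ and $c_\tau=d/\tilde\beta$, so that $c_\sigma^2+c_\tau^2=1$. A history of length at least $L$ *passes* if its first $L$ covariates lie in distinct cells and
$$\sum_{t=1}^L\Big(c_\tau\tau(x_t)(2y_t-1)-c_\sigma\sigma(x_t)\Big)\ge\frac{Ld}{1-\kappa}-2\sqrt L. \tag{8}$$

Both policies $\lambda^{(0)}$ and $\lambda^{(1)}$ play action 1 for the first $L$ rounds. Afterwards, $\lambda^{(0)}$ plays action 2. The policy $\lambda^{(1)}$ plays action 1 if the history passes, and action 2 otherwise.

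Consider deployment, given the signs. Let $\bar\sigma$ and $\bar\tau$ be the averages of the signs over the cells; both tend to $0$ in probability. The summands in (8) are i.i.d., with mean $d/(1-\kappa)-c_\sigma\bar\sigma$ and second moment $1-2c_\sigma c_\tau\beta\bar\sigma$. Two of the first $L$ covariates share a cell with probability at most $L^2/n$.

By Chebyshev's inequality, the history passes with probability at least $3/4-o_p(1)$. The mean reward of action 1 is $(1+\beta\bar\tau)/2$. Hence, with probability $1-o(1)$ over the signs,
$$R_H(\lambda^{(1)})-R_H(\lambda^{(0)})\ge\frac{1-L/H}3. \tag{9}$$

### Step 3: Submitted Histories Rarely Pass

Run the estimator on $\lambda^{(0)}$. This policy does not depend on the signs, so every call is determined by the log and the estimator's own randomness. Condition on both. Assume that the logged covariates lie in distinct cells, which fails with probability at most $T^2/n$.

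The likelihood factorizes over the signs, so they remain independent. Their conditional means are as follows.

| Cell | $\mathbb E[\sigma]$ | $\mathbb E[\tau]$ |
|---|---|---|
| not in the log | $0$ | $0$ |
| logged with $A\ne1$ | $-\kappa\alpha/(1-\kappa)$ | $0$ |
| logged with $A=1$ and reward $Y$ | $\alpha$ | $\beta(2Y-1)$ |

For any submitted reward $y_t\in[0,1]$, the mean of a summand in (8) is at most $0$, $\kappa d/(1-\kappa)$ and $d/(1-\kappa)-d$ in the three cases. Each of these is at most $d/(1-\kappa)-d$. To pass, the sum must therefore exceed its mean by at least $Ld-2\sqrt L$.

For a submitted history with distinct cells, the sum consists of $2L$ independent terms whose squared ranges total at most $4L$. By Hoeffding's inequality, the history passes with probability at most $\exp\{-(\sqrt Ld-2)_+^2/2\}$. By a union bound over the $N$ calls, no submitted history passes with probability at least $1/2$.

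### Step 4: Conclusion

If no submitted history passes, $\lambda^{(1)}$ gives the same answers as $\lambda^{(0)}$, and the estimator returns the same output on both. This event and (9) hold together with probability at least $1/2-o(1)$. The two-point bound gives $\mathfrak M(T,N)\ge(1-L/H)/12$.

For the second statement, draw $(\sigma,\tau)$ uniformly from $\{(\pm1,0),(0,\pm1)\}$, independently in each cell. Then $uv\equiv0$. Keep $c_\sigma$ and $c_\tau$, and replace $d$ by $d/2$ on the right side of (8).

The limiting mean in Step 2 and all entries of the table are now halved. Each summand in (8) lies in $[-1,1]$, so its variance is at most $1$. For distinct cells, the $L$ summands are conditionally independent, and their squared ranges total at most $4L$. The same argument therefore applies with $d/2$. ∎

## D Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 1

If $\theta\le1/36$, the upper bound is Theorem 4(i) with $\gamma=1$. Otherwise, it exceeds $1$ and is trivial.

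For the lower bound, let every action except action 1 pay $0$, and put $L=\lceil H/2\rceil$. Consider the known policy that plays action 1 for $L$ rounds. It keeps action 1 if more than half of those rewards were $1$, and otherwise switches to action 2. If action 1 has binary rewards with overall mean $\mu$, the value is the increasing function
$$\psi(\mu)=\frac\mu H\Big(L+(H-L)\,\mathbb P\big(\mathrm{Bin}(L,\mu)>L/2\big)\Big).$$
We claim that, for an absolute constant $c'>0$ and all $z\in[0,1/2]$,
$$\psi(1/2+z)-\psi(1/2)\ge c'\min\{1,\sqrt Hz\}. \tag{10}$$
This is clear for $H=1$. For $H\ge2$, we have $H-L\ge H/3$. With $k=\lfloor L/2\rfloor$, the derivative of the binomial probability is $L\binom{L-1}k\mu^k(1-\mu)^{L-1-k}$. For $0\le\mu-1/2\le1/(4\sqrt H)$, this is at least
$$L\binom{L-1}k2^{-(L-1)}\big(4\mu(1-\mu)\big)^L\ge\frac34L\binom{L-1}k2^{-(L-1)} .$$
The binomial coefficient is central, so the right side is of order $\sqrt H$. Integration and monotonicity give (10).

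**The term $\sqrt{H/T}$.** Let both models be exact, and let action 1 pay $\mathbb 1[x\le1/2]$. Let $p$ be uniform on each half of $[0,1]$, and give the left half mass either $1/2$ or $1/2+1/(4\sqrt T)$. The KL divergence between the two logs is at most $1/4$, so their total variation distance is at most $1/2$. The two-point bound and (10) give a lower bound of order $\min\{1,\sqrt{H/T}\}$.

**The term $\sqrt H\alpha\beta$.** We follow the random-sign method of Robins et al. (2009) and Jin and Syrgkanis (2025). Take the models, $p$, the signs $\sigma$ and $\pi^{\mathrm b}$ from Step 1 of Appendix C. Give action 1 a Bernoulli reward with mean
$$\frac12+\frac\beta4\big(\alpha-\sigma(x)\big).$$
Assumption 2 holds. Compare this random environment with the one in which both models are exact.

We have $\mathbb E[\sigma]=0$ and $\mathbb E[(1+\alpha\sigma)(\alpha-\sigma)]=0$. Hence, given covariates in distinct cells, the two logs have the same law after averaging over the signs. Their total variation distance is at most $T^2/n\to0$.

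The overall mean of action 1 is $1/2$ in one environment and $1/2+\alpha\beta/4+o_p(1)$ in the other. The two-point bound and (10) give a lower bound of order $\min\{1,\sqrt H\alpha\beta\}$. Taking the larger of the two lower bounds completes the proof. ∎

### D.2 Proof of Theorem 2

**Lower bound.** Apply Theorem 3 with $L=H-\lceil13\eta H\rceil=(1-o(1))H$. Since $(1-L/H)/12>\eta$, we obtain $2N^*(\eta)>\exp\{(\sqrt Ld-2)_+^2/2\}$. Therefore
$$\sqrt{\log N^*(\eta)}\ge(1-o(1))\sqrt{Hd^2/2}-O(1).$$

**Upper bound.** Use only $T'=\min\{T,\lceil H^{3/2}/\eta^2\rceil\}$ records. Set
$$\theta=\frac H{\kappa T'},\qquad\gamma=\frac{1296\,\theta}{\eta^2},\qquad\zeta=\frac\eta{30}.$$
Condition (ii) gives $\gamma\to0$, and clearly $\theta\le\gamma/36$. For large $H$, Theorem 4(ii) applies, and each of its three error terms is at most $\eta/3$.

Under the first alternative in (ii), $\gamma=O(H^{-1/2})$, so $\sqrt H\gamma\varepsilon=o(1)$. Under the second, $\varepsilon=O(d)$, so $\gamma\varepsilon=o(d)$. In both cases,
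$$\sqrt I=(1+o(1))\sqrt{Hd^2/2}+o(1).$$
Since $\eta\ge1/H$, both $T'$ and $1/\zeta$ are bounded by polynomials in $H$. The number of calls is thus at most $BT'\le MH^{O(1)}$. Hence $\sqrt{\log N^*(\eta)}\le\sqrt I+O(\sqrt{\log H})$, which matches the lower bound.

The two consequences stated in the theorem follow from this formula and from $d\asymp\min(\alpha,\beta)$. ∎
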